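# The Cost of a Crude Coefficient in Woźniakowski's Class of Conjugate-Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the conjugate-gradient iteration in Woźniakowski's form, a steepest-descent step followed by an extrapolation. The extrapolation coefficient has relative error at most $\eta\le1$, and all other operations are exact. For hermitian positive definite systems of arbitrary order with condition number at most $\kappa$, where $\kappa\ge2$, and for $\varepsilon\le1/\kappa$, we prove that the worst-case number of steps needed to reduce the $A$-norm of the error by the factor $\varepsilon$ is

$$\sqrt\kappa\,\log(1/\varepsilon)+\kappa\log\bigl(1+\eta\sqrt\kappa/\varepsilon\bigr)$$

up to absolute constant factors. Thus no positive tolerance preserves the conjugate-gradient speed at all accuracies. For large $\kappa$, one arbitrarily small error can permanently reduce a $4\times4$ system to the speed of steepest descent. With suitable periodic restarts, $O((\sqrt\kappa+\kappa\sqrt\eta)\log(1/\varepsilon))$ steps suffice.

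## 1. INTRODUCTION

Let $A$ be an $n\times n$ hermitian positive definite matrix, and let $\alpha=A^{-1}b$. Woźniakowski [17] analyzed a class $\Phi$ of conjugate-gradient (cg) algorithms for $Ax=b$. It is based on the parallel-tangents form [14] of the cg iteration,

$$z_k=x_k-c_kr_k,\qquad x_{k+1}=z_k-\tilde u_ky_k, \tag{1.1}$$

where $r_k=Ax_k-b$, $y_k=x_{k-1}-z_k$ and $x_1=z_0$. The exact coefficients are

$$c_k=\frac{(r_k,r_k)}{(r_k,Ar_k)},\qquad u_k=\frac{(y_k,A(z_k-\alpha))}{(y_k,Ay_k)}. \tag{1.2}$$

The members of $\Phi$ differ in how they approximate $u_k$. The only requirement is

$$\tilde u_k=u_k(1+\delta_k),\qquad|\delta_k|\le\eta, \tag{1.3}$$

with $\eta=1$. Here $u_k$ is defined by the vectors actually computed. The accuracy bounds of [17] hold throughout this class, so for those bounds the quality of $\tilde u_k$ does not matter.

It does matter for speed, since $\delta_k\equiv0$ gives the cg iteration and $\delta_k\equiv-1$ gives steepest descent. We ask what happens in between: *how many steps does a tolerance $\eta$ in (1.3) cost?*

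To isolate this effect we assume that everything except $\tilde u_k$ is computed exactly. Write $\|x\|_A=(Ax,x)^{1/2}$. Let $N(\kappa,\eta,\varepsilon)$ be the least $k$ such that

$$\|x_k-\alpha\|_A\le\varepsilon\|x_0-\alpha\|_A$$

for every order $n$, every $A$ with condition number at most $\kappa$, every $b$ and $x_0$, and all errors satisfying (1.3). We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ if also $g\lesssim f$. The value of $C$ may change from line to line.

Our main result is that for $\kappa\ge2$, $0\le\eta\le1$ and $0<\varepsilon\le1/\kappa$,

$$N(\kappa,\eta,\varepsilon)\asymp\sqrt\kappa\,\log\frac1\varepsilon+\kappa\log\Bigl(1+\frac{\eta\sqrt\kappa}{\varepsilon}\Bigr). \tag{1.4}$$

There are three ranges of accuracy.

- For $\varepsilon\ge\eta\kappa$ the errors change only the constant factor.
- For $\eta\sqrt\kappa\le\varepsilon\le\eta\kappa$ the second term is of order $\eta\kappa^{3/2}/\varepsilon$. It doubles with each binary digit of accuracy.
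- For $\varepsilon\le\eta\sqrt\kappa$ each further digit costs order $\kappa$ steps, as in steepest descent.

For instance, let $\eta=\kappa^{-2}$. The accuracies $\kappa^{-1}$, $\kappa^{-5/4}$ and $\kappa^{-3/2}$ then require order $\sqrt\kappa\log\kappa$, $\kappa^{3/4}$ and $\kappa$ steps, respectively.

The closest earlier results are those of Crowder and Wolfe [2] and Powell [12]. They show that the cg iteration with a wrong initial direction in general converges only linearly. They do not relate the rate to the size of a small error. Lenard [10] gives line-search conditions for local $n$-step quadratic convergence of restarted methods. Knyazev and Lashuk [9] force the speed of steepest descent by varying a preconditioner at every step.

In rounding-error analysis, Bollen [1] treats general descent methods, and Gutknecht and Strakoš [6] show how three-term recurrences amplify local errors and lose accuracy. Greenbaum's theory [4] gives bounds of Chebyshev type when the Lanczos relations are only slightly perturbed; see [5] for its hypotheses and [15] for recent developments. These are sufficient conditions, and they are not expressed in terms of (1.3). For (1.1)–(1.3) with $\eta>0$ we know of no earlier upper bound better than that of steepest descent, and of no lower bound depending on $\eta$.

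Our proofs follow the defect in an identity of Hestenes and Stiefel [7, Theorem 6:3] for the Euclidean norm of the error. The idea of building on cg identities which need only local orthogonality is due to Strakoš and Tichý [16]. For the exact iteration, Karimi and Vavasis [8] obtained the $\sqrt\kappa$ rate from a different potential function.

The paper is arranged as follows. Section 2 derives the relations which survive the errors (1.3). Section 3 proves the upper bound in (1.4) and the bound for restarted algorithms. Section 4 proves the lower bound, using an explicit tridiagonal matrix and a single inexact coefficient. Section 5 comments on the scope of the results.

## 2. THE ITERATION WITH A CRUDE COEFFICIENT

Scaling $A$ and $b$ does not change the iterates, so we assume that the spectrum of $A$ lies in $[1/\kappa,1]$. If $r_k=0$ the iteration stops, and we set $x_i=x_k$ for $i>k$. Statements about step $k$ assume $r_k\ne0$. Put $v_k=\tilde u_k$ and

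$$e_k=x_k-\alpha,\qquad E_k=\|e_k\|_A^2,\qquad s_k=x_{k+1}-x_k,\qquad\sigma_k=\|s_k\|_A^2,$$

$$S_k=c_k\|r_k\|^2,\qquad Y_k=\|y_k\|_A^2,\qquad d_k=(r_k,s_{k-1}).$$

All these vectors are real polynomials in $A$ applied to $e_0$, so all inner products below are real. Since $c_k\ge1$,

$$E_k/\kappa\le\|r_k\|^2\le S_k. \tag{2.1}$$

**LEMMA 2.1.** *We have $\sigma_0=S_0=E_0-E_1$ and $d_1=0$. For $k\ge1$ we have $(r_k,r_{k-1})=0$, $y_k\neq0$, and*

$$Y_k=\sigma_{k-1}-S_k,\qquad u_k=(S_k-d_k)/Y_k, \tag{2.2}$$

$$\sigma_k=S_k+v_k^2Y_k,\qquad d_{k+1}=v_k(v_k-u_k)Y_k, \tag{2.3}$$

$$E_k-E_{k+1}=\sigma_k-2d_{k+1}=S_k+(1-\delta_k^2)u_k^2Y_k. \tag{2.4}$$

*Proof.* The first step is a steepest-descent step. This gives the first assertions and $(r_1,r_0)=0$.

We proceed by induction. Since $\|z_k-\alpha\|_A^2=E_k-S_k<E_{k-1}$, we have $y_k\ne0$. The vector $r_k-c_kAr_k$ is orthogonal to $r_k$, and

$$r_{k+1}=(1+v_k)(r_k-c_kAr_k)-v_kr_{k-1}.$$

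Hence $(r_{k+1},r_k)=-v_k(r_k,r_{k-1})=0$, whatever the value of $v_k$.

From $As_{k-1}=r_k-r_{k-1}$ we get $(r_k,As_{k-1})=\|r_k\|^2$. Since $y_k=c_kr_k-s_{k-1}$, it follows that

$$(r_k,Ay_k)=0,\qquad Y_k=-(s_{k-1},Ay_k)=\sigma_{k-1}-S_k,\qquad(y_k,r_k-c_kAr_k)=S_k-d_k.$$

This proves (2.2). Next, $s_k=-c_kr_k-v_ky_k$ and $(r_{k+1},y_k)=(u_k-v_k)Y_k$, which give (2.3). Expanding $E_k=\|e_{k+1}-s_k\|_A^2$ gives (2.4). ■

By (2.1) and (2.4), for every $\eta\le1$,

$$E_{k+1}\le E_k-S_k\le(1-1/\kappa)E_k. \tag{2.5}$$

*In the remaining lemmas we assume $\eta\le1/16$.* Define

$$p_k=\frac{s_k}{\sigma_k},\qquad\theta_k=\frac{d_k}{\sigma_{k-1}},\qquad\mu_k=\frac{v_k\sigma_{k-1}}{\sigma_k},\qquad\nu_k=\frac{(1+v_k)S_k}{\sigma_k}.$$

By (2.3), $d_{k+1}=\delta_k(1+\delta_k)^{-1}v_k^2Y_k$. Hence $|\theta_k|\le2\eta\le1/8$ for all $k\ge1$.

The central quantities are

$$Q_k=E_k\|p_{k-1}\|^2,\qquad M_k=(e_k,p_{k-1}),\qquad X_k=Q_k+M_k. \tag{2.6}$$

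The inequality $\|x\|^2\le\kappa\|x\|_A^2$ gives

$$\sigma_k\|p_k\|^2\le\kappa,\qquad|M_k|\le\sqrt{\kappa Q_k},\qquad\tfrac12(Q_k+\kappa)\le X_k+\kappa\le\tfrac32(Q_k+\kappa). \tag{2.7}$$

**LEMMA 2.2.** *We have $X_1=0$. For $k\ge1$,*

$$p_k=\mu_kp_{k-1}-\nu_k\frac{r_k}{\|r_k\|^2},\qquad\nu_k=1-\theta_{k+1}+\mu_k\theta_k, \tag{2.8}$$

$$(1-\theta_k)(\mu_k-1)=\theta_k-\theta_{k+1}+\frac{\delta_kS_k-(1+\delta_k)d_k}{\sigma_k}, \tag{2.9}$$

$$\|p_k\|^2=\mu_k^2\|p_{k-1}\|^2+\frac{(1-\theta_{k+1})^2-\mu_k^2\theta_k^2}{\|r_k\|^2}, \tag{2.10}$$

$$X_{k+1}=\mu_k^2Q_k+\mu_kM_k+2\theta_{k+1}\sigma_k\|p_k\|^2-\frac{E_k}{\|r_k\|^2}\bigl[\theta_{k+1}(1-\theta_{k+1})+\mu_k\theta_k(1+\mu_k\theta_k)\bigr]. \tag{2.11}$$

*Proof.* Dividing $s_k=v_ks_{k-1}-(1+v_k)c_kr_k$ by $\sigma_k$ gives the first formula in (2.8). The second follows on taking the inner product with $r_k$, because $(r_k,p_{k-1})=\theta_k$ and

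$$(r_k,p_k)=(r_{k+1}-As_k,p_k)=\theta_{k+1}-1.$$

Squaring the first formula gives (2.10).

By (2.2),

$$v_k\sigma_{k-1}=v_kY_k+v_kS_k=(1+v_k)S_k+\delta_kS_k-(1+\delta_k)d_k.$$

Divide by $\sigma_k$ and substitute $\nu_k$ from (2.8). This gives (2.9).

Finally, $e_{k+1}=e_k+\sigma_kp_k$ and (2.4) yield

$$X_{k+1}=(E_k+2d_{k+1})\|p_k\|^2+(e_k,p_k).$$

For $k=0$ this vanishes, since $p_0=-r_0/\|r_0\|^2$. For $k\ge1$, insert (2.10) and $(e_k,p_k)=\mu_kM_k-\nu_kE_k/\|r_k\|^2$ to obtain (2.11). ■

If steps $k-1$ and $k$ are both exact, then $\theta_k=\theta_{k+1}=0$, and so

$$\mu_k=\nu_k=1,\qquad X_{k+1}=X_k.$$

For the exact iteration we get $X_k\equiv0$, which is equivalent to the Hestenes–Stiefel identity

$$\|e_k\|^2-\|e_{k+1}\|^2=(E_k+E_{k+1})\|s_k\|^2/\sigma_k.$$

An inexact step moves $X_k$ away from zero, and a subsequent run of exact steps preserves the defect. The next two sections show how this defect controls the speed.

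## 3. UPPER BOUNDS ON THE NUMBER OF STEPS

Put $h=\eta\kappa$ and $\tau_k=(E_{k-1}-E_k)/E_k$. From (2.4), (2.5) and (2.7),

$$\kappa\tau_k\ge1,\qquad\sigma_{k-1}\asymp\tau_kE_k,\qquad\tau_kQ_k\lesssim\kappa. \tag{3.1}$$

**LEMMA 3.1.** *There is an absolute constant $C_1\ge1$ such that, for $k\geq1$,*

$$|\mu_k-1|\le C_1h\tau_k, \tag{3.2}$$

$$X_{k+1}-X_k\le C_1h\tau_k(1+h\tau_k)(X_k+\kappa), \tag{3.3}$$

$$X_{k+1}-X_k\le C_1\kappa\bigl(h\sqrt{\tau_k}+h^2\tau_k\bigr)\qquad\text{if }\tau_k\ge1. \tag{3.4}$$

*Proof.* We have $\sigma_k\ge S_k\ge E_k/\kappa$. Hence (2.9) and (3.1) give

$$|\mu_k-1|\lesssim\eta+\eta\,\sigma_{k-1}/\sigma_k\lesssim h\tau_k.$$

In (2.11) discard the nonpositive term $-E_k\mu_k^2\theta_k^2/\|r_k\|^2$. By (2.1) and (2.7), the remaining terms containing $\theta_k$ or $\theta_{k+1}$ are $O(h(1+|\mu_k|))$. Moreover,

$$\mu_k^2Q_k+\mu_kM_k-X_k=(\mu_k-1)(2Q_k+M_k)+(\mu_k-1)^2Q_k.$$

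Therefore

$$X_{k+1}-X_k\lesssim h\tau_k\bigl(Q_k+\sqrt{\kappa Q_k}\bigr)+h^2\tau_k^2Q_k+h(1+h\tau_k).$$

Now (3.3) follows from (2.7) and $1\le\kappa\tau_k$, and (3.4) follows from $\tau_kQ_k\lesssim\kappa$. ■

The next lemma turns a bound on $Q_k$ into a bound on the number of steps.

**LEMMA 3.2.** *Let $0\le j<k$, $E_k>0$ and $\gamma=E_j/E_k-1$. If $h\gamma\le1/(4C_1)$, then*

$$(k-j-1)^2\le4\gamma Q_k.$$

*Proof.* We have $\sum_{i=j+1}^k\tau_i\le\gamma$, so (3.2) gives $\sum_{i=j+1}^k|\mu_i-1|\le1/4$. In this range, every product of factors $\mu_i^2$ with distinct indices is at least $1/2$. The numerator in (2.10) is also at least $1/2$. Hence

$$\|p_{k-1}\|^2\ge\frac14\sum_{i=j+1}^{k-1}\|r_i\|^{-2}.$$

By (2.1) and (2.5), $\sum_{i=j+1}^{k-1}\|r_i\|^2\le E_j-E_k=\gamma E_k$. The Cauchy–Schwarz inequality completes the proof. ■

Set $h_0=1/(16C_1)$ and $R_k=(E_0/E_k)^{1/2}$.

**LEMMA 3.3.** *If $h\le h_0$, then $Q_{k+1}\lesssim\kappa(1+hR_k)^2$ for $k\geq0$.*

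*Proof.* Let

$$G_k=\kappa\bigl[1+10C_1(hR_k+h^2R_k^2)\bigr].$$

By (2.7) it suffices to prove $X_{k+1}+\kappa\le G_k$. This holds for $k=0$. Assume $X_k+\kappa\le G_{k-1}$. Since $R_k^2=(1+\tau_k)R_{k-1}^2$,

$$R_k^2-R_{k-1}^2=\tau_kR_{k-1}^2,\qquad R_k-R_{k-1}\ge\tfrac25R_{k-1}\min(\tau_k,\sqrt{\tau_k}).$$

*Case (i): $\tau_k\ge1$.* Since $R_{k-1}\ge1$, the difference $G_k-G_{k-1}$ is at least the right side of (3.4).

*Case (ii): $\tau_k<1$.* By (3.3), $X_{k+1}-X_k\le2C_1h\tau_kG_{k-1}$. Using $G_{k-1}-\kappa\ge10C_1h\kappa$ and $2C_1h\le1/5$, we find

$$G_k-G_{k-1}\ge\tfrac25\tau_k(G_{k-1}-\kappa)\ge\tfrac15\tau_k(G_{k-1}-\kappa)+2C_1h\tau_k\kappa\ge2C_1h\tau_kG_{k-1}.$$

In both cases $X_{k+1}+\kappa\le G_k$. ■

**THEOREM 3.1.** *Let $\kappa\ge2$ and $0\le\eta\le1$. Suppose either that $\eta\kappa\le h_0$ and $0<\varepsilon\le1/2$, or that $0<\varepsilon\le1/\kappa$. Then*

$$N(\kappa,\eta,\varepsilon)\lesssim\sqrt\kappa\log(1/\varepsilon)+\kappa\log(1+\psi),\qquad\psi=\eta\sqrt\kappa/\varepsilon.$$

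*Proof.* Suppose first that $h\le h_0$. If $k>j$ and $E_k\ge E_j/2>0$, then Lemmas 3.2 and 3.3 give

$$k-j-1\le2\sqrt{Q_k}\lesssim\sqrt\kappa\,(1+hR_j).$$

Let $j_0=0$, and let $j_{i+1}$ be the first index $k$ with $E_k<E_{j_i}/2$. Then $j_{i+1}-j_i\lesssim\sqrt\kappa(1+hR_{j_i})$, and the numbers $R_{j_i}$ grow at least by the factor $\sqrt2$. Summing over those $i$ for which $R_{j_i}<1/\varepsilon$, we get

$$N(\kappa,\eta,\varepsilon)\lesssim\sqrt\kappa\log(1/\varepsilon)+\sqrt\kappa\,h/\varepsilon. \tag{3.5}$$

The last term equals $\kappa\psi$, so this settles the case $\psi\le1$.

If $\psi>1$, apply (3.5) with $\varepsilon$ replaced by $\varepsilon\psi=\eta\sqrt\kappa\le1/2$. By (2.5), a further $O(\kappa\log(1+\psi))$ steps reduce the error by the remaining factor $1/\psi$.

Suppose now that $h>h_0$ and $\varepsilon\le1/\kappa$. Then $\psi\ge h_0\varepsilon^{-1/2}$, so $\log(1+\psi)\gtrsim\log(1/\varepsilon)$. The assertion follows from (2.5). ■

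Taking $\varepsilon\ge h$ in (3.5) gives the following corollary.

**COROLLARY 3.1.** *If $\eta\kappa\le h_0$, then for all $k$,*

$$\|x_k-\alpha\|_A\le\max\bigl\{\eta\kappa,\ 2\exp\bigl(-k/(C\sqrt\kappa)\bigr)\bigr\}\,\|x_0-\alpha\|_A.$$

The class $\Phi$ permits the choice $\tilde u_k=0$. This restarts the iteration and resets $X_{k+1}$ to zero. Periodic restarts remove the term in $1/\varepsilon$ from (3.5).

**THEOREM 3.2.** *Let $0<\eta\le1$, $0<\varepsilon\le1/2$ and $\ell=1+\lceil\min(\sqrt\kappa,\eta^{-1/2})\rceil$. Set $\tilde u_k=0$ when $\ell$ divides $k$, and assume (1.3) otherwise. Then the $A$-norm of the error is reduced by the factor $\varepsilon$ within*

$$O\bigl((\sqrt\kappa+\kappa\sqrt\eta)\log(1/\varepsilon)\bigr)$$

*steps.*

*Proof.* For $\eta>1/16$ use (2.5). Otherwise consider one cycle, numbered from $0$ to $\ell$, with $E_\ell>0$. Let $\gamma=E_0/E_\ell-1$.

If $h\gamma\le1/(4C_1)$, then (3.3) gives

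$$X_\ell+\kappa\le\kappa\prod_{k=1}^{\ell-1}(1+2C_1h\tau_k)\le2\kappa.$$

Thus $Q_\ell\lesssim\kappa$, and Lemma 3.2 gives $\gamma\gtrsim(\ell-1)^2/\kappa\ge\min(1,1/h)$. If $h\gamma>1/(4C_1)$, then $\gamma\gtrsim\min(1,1/h)$ holds trivially.

Hence $O((1+h)\log(1/\varepsilon))$ cycles suffice. Finally, $\ell(1+h)\lesssim\sqrt\kappa+\kappa\sqrt\eta$. ■

## 4. LOWER BOUNDS ON THE NUMBER OF STEPS

We construct a system for which the error drops sharply from $x_1$ to $x_2$. An error in the coefficient of that step then produces a large value of $X_3$. In the example, and in all statements about it, $\kappa\ge\kappa_0$ for a sufficiently large absolute constant $\kappa_0$.

**EXAMPLE 4.1.** Let $0<\eta\le1/\kappa$, $\log\kappa\le m\le\sqrt\kappa$ and $n\ge4$. Put

$$\rho=1-\frac3\kappa,\qquad\xi=\frac{\eta\kappa}m,\qquad v=\frac{(1-\eta)\rho^2}{1-\rho^2},\qquad\beta=\frac{\xi}{\rho(1+v)}.$$

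Then

$$\eta\sqrt\kappa\le\xi\le1/m,\qquad v\asymp\kappa,\qquad\beta\asymp\xi/\kappa,\qquad\beta\le1/\kappa. \tag{4.1}$$

Let $J$ be the symmetric tridiagonal matrix of order $n$ with zero diagonal whose off-diagonal entries are the first $n-1$ terms of

$$\rho,\quad\beta,\quad\rho,\quad1/\kappa,\quad\rho/2,\quad\rho/2,\quad\ldots.$$

Replacing the second and fourth terms by zero changes $J$ by at most $1/\kappa$ in norm, and leaves a block diagonal matrix of norm $\rho$. Hence the spectrum of $A=(I-J)/2$ lies in $[1/\kappa,1]$.

Let $f_1,\ldots,f_n$ be the coordinate vectors, and choose $x_0$ so that $r_0=f_1$. Take

$$\delta_1=-\eta,\qquad\delta_k=0\quad\text{for }k\ge2.$$

The matrix $J$ interchanges the odd and even coordinates. By induction, $r_k$ is supported on coordinates of one parity, alternating with $k$. Thus $(r_k,Jr_k)=0$, $c_k=2$, and

$$r_{k+1}=(1+v_k)Jr_k-v_kr_{k-1}. \tag{4.2}$$

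**LEMMA 4.1.** *In Example 4.1,*

$$E_0\le\kappa,\qquad E_3\asymp\kappa\xi^2,\qquad\sigma_2\asymp\xi^2,\qquad u_2\asymp\eta.$$

*For all $k\ge3$ we have $r_k\ne0$, $\theta_k=0$ and $\mu_k=\nu_k=1$. Moreover $X_k$ has a constant value $X$ for $k\ge3$, and*

$$Q_k\asymp X\asymp\kappa m^2.$$

*Proof.* Clearly $E_0\le\kappa\|r_0\|^2=\kappa$. We have $r_1=\rho f_2$, $\sigma_0=2$ and $S_1=2\rho^2$. By (2.2), $Y_1=2(1-\rho^2)$ and $u_1=\rho^2/(1-\rho^2)$, so $v_1=v$. Hence

$$r_2=\eta\rho^2f_1+\xi f_3,\qquad s_1=-2vf_1-2(1+v)\rho f_2.$$

From (2.3) and (4.1),

$$\sigma_1\asymp\kappa,\qquad\|p_1\|\asymp1,\qquad-d_2=2\eta v\rho^2\asymp\eta\kappa=m\xi,\qquad S_2=2\|r_2\|^2\asymp\xi^2.$$

The next step is exact. Since $\xi^2\le m\xi$ and $\eta^2\kappa\le\xi^2$, Lemma 2.1 gives

$$Y_2\asymp\kappa,\qquad u_2=\frac{S_2-d_2}{Y_2}\asymp\eta,\qquad\sigma_2=S_2+u_2^2Y_2\asymp\xi^2.$$

Consequently $\mu_2\asymp m/\xi$, $|\mu_2\theta_2|\asymp m^2/\kappa\le1$ and $\theta_3=0$. Since $m\ge\log\kappa_0$ is large, (2.10) yields

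$$\|p_2\|^2=\mu_2^2\|p_1\|^2+O(\xi^{-2})\asymp m^2/\xi^2.$$

With $g=f_3+f_4$, the Cauchy–Schwarz inequality gives

$$\frac{\kappa\xi^2}3=\frac{(r_2,g)^2}{(g,Ag)}\le E_2\le\kappa\|r_2\|^2\lesssim\kappa\xi^2.$$

Thus $E_3=E_2-\sigma_2\asymp\kappa\xi^2$ and $Q_3\asymp\kappa m^2$. By (2.7), $X_3\asymp\kappa m^2$.

All later steps are exact, so Lemma 2.2 gives $\theta_k=0$, $\mu_k=\nu_k=1$ and $X_{k+1}=X_k$ for $k\ge3$. The iteration cannot stop, because $e_k=0$ would imply $X_k=0$. Finally, $Q_k\asymp X$ follows from (2.7). ■

This already shows that the slowdown occurs in a fixed dimension.

**COROLLARY 4.1.** *Let $\kappa\ge\kappa_0$ and $0<\eta\le1/\kappa$. There is a $4\times4$ system with condition number at most $\kappa$ for which the single error $\delta_1=-\eta$ gives*

$$\|x_k-\alpha\|_A\gtrsim\eta\sqrt\kappa\,\exp(-Ck/\kappa)\,\|x_0-\alpha\|_A\qquad\text{for all }k.$$

*Proof.* Take $n=4$ and $m=\sqrt\kappa$. For $k\ge3$, (2.10), (2.1) and $Q_k\asymp\kappa^2$ give

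$$\|p_k\|^2\le(1+\kappa/Q_k)\|p_{k-1}\|^2\le(1+C/\kappa)\|p_{k-1}\|^2.$$

Hence $E_k=Q_k/\|p_{k-1}\|^2\gtrsim E_3\exp(-Ck/\kappa)$. Also $E_3\gtrsim\xi^2E_0$ with $\xi=\eta\sqrt\kappa$. For $k<3$ use $E_k\ge E_3$. ■

For general $m$ this argument gives the exponent $k/m^2$. To match Theorem 3.1 we need $k/(m\sqrt\kappa)$. We obtain it for large $n$ from the residual polynomials, defined by $W_0=1$, $W_1=1-2t$ and

$$W_{k+1}(t)=(1+v_k)(1-2t)W_k(t)-v_kW_{k-1}(t).$$

Thus $r_k=W_k(A)r_0$, $\deg W_k\le k$ and $W_k(0)=1$.

The next lemma shows that when the error is small, $W_k$ is small on an interval which lies *below* the spectrum of $A$ and extends down to $1/X$. The conserved quantity in its proof is of Christoffel–Darboux type. It resembles the quadratic integrals of the discrete Neumann system of Moser and Veselov [11].

**LEMMA 4.2.** *In Example 4.1, for $k\ge3$ and $1/X\le t\le1/(2\kappa)$,*

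$$W_k(t)^2\lesssim E_k/E_3.$$

*Proof.* Fix $t$ and write $W_k=W_k(t)$. Let $H=A-tI$, so that $A/2\le H\le A$, and let $q_k=(W_{k+1}-W_k)/\sigma_k$. For $k\ge3$ we have $\mu_k=\nu_k=1$, and therefore

$$p_k=p_{k-1}-\frac{r_k}{\|r_k\|^2},\qquad q_k=q_{k-1}-\frac{tW_k}{\|r_k\|^2}. \tag{4.3}$$

For $k\ge2$ define

$$V_k=\frac{W_{k+1}r_k-W_kr_{k+1}}{\sigma_k}=q_kr_k-W_kAp_k=q_kr_{k+1}-W_{k+1}Ap_k,$$

$$K_k=(V_k,H^{-1}V_k)-\frac{W_kW_{k+1}}{\sigma_k}.$$

For $k\ge3$, (4.3) gives $V_k-V_{k-1}=W_kHr_k/\|r_k\|^2$. Since consecutive residuals are orthogonal,

$$(V_k,H^{-1}V_k)-(V_{k-1},H^{-1}V_{k-1})=\frac{W_k\,(V_k+V_{k-1},r_k)}{\|r_k\|^2}=W_k\Bigl(\frac{W_{k+1}}{\sigma_k}-\frac{W_{k-1}}{\sigma_{k-1}}\Bigr).$$

Thus $K_k$ has a constant value $K$ for $k\ge2$.

Let $k\ge3$ and $U=q_{k-1}r_k-tW_kp_{k-1}$. Then $V_{k-1}=U-W_kHp_{k-1}$. Since $(r_k,p_{k-1})=0$,

$$(U,p_{k-1})=-tW_k\|p_{k-1}\|^2,\qquad(p_{k-1},Hp_{k-1})=\sigma_{k-1}^{-1}-t\|p_{k-1}\|^2.$$

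Substituting in $K_{k-1}$, we obtain

$$K=(U,H^{-1}U)+tW_k^2\|p_{k-1}\|^2+W_kq_{k-1}. \tag{4.4}$$

Put $\varphi=(U,e_k)=q_{k-1}E_k-tW_kM_k$. By the Cauchy–Schwarz inequality, $(U,H^{-1}U)\ge(U,A^{-1}U)\ge\varphi^2/E_k$. Hence

$$E_kK\ge\varphi^2+W_k\varphi+tXW_k^2\ge\bigl(tX-\tfrac14\bigr)W_k^2\ge\tfrac34\,tXW_k^2. \tag{4.5}$$

We now bound $K$ from above by taking $k=3$ in (4.4). The recurrence gives

$$W_2-W_1=-2t\bigl[v+(1+v)W_1\bigr]=O(\kappa t),$$

so $W_2=O(1)$. Since $u_2\asymp\eta\le1/\kappa$,

$$W_3-W_2=u_2(W_2-W_1)-2t(1+u_2)W_2=O(t).$$

Thus $W_3=O(1)$ and, by Lemma 4.1, $q_2E_3=O(\kappa t)=O(1)$. Furthermore, $H^{-1}\le2A^{-1}$ gives

$$(U,H^{-1}U)\le4q_2^2E_3+4\kappa t^2W_3^2\|p_2\|^2.$$

Therefore $E_3K\lesssim1+tQ_3\lesssim tX$. Together with (4.5) this proves the lemma. ■

On the rest of $[0,1]$ a rough bound is enough.

**LEMMA 4.3.** *In Example 4.1, for $3\le k\le n-1$ and $0\le t\le1$,*

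$$|W_k(t)|\lesssim\kappa^4\exp(Ck/\sqrt\kappa).$$

*Proof.* For $i\le n-1$ let $P_i$ be the polynomial of degree $i$ with $P_i(J)f_1=f_{i+1}$. Write $W_k(t)=\sum_{i\le k}a_iP_i(1-2t)$. Then

$$\sum_ia_i^2=\|r_k\|^2\le E_3\lesssim\kappa\xi^2.$$

Let $|x|\le1$. The three-term recurrence defined by $J$ shows that $P_0,P_1=O(1)$, that $P_2,P_3=O(1/\beta)$, and that $P_4,P_5=O(\kappa/\beta)$. For $i\ge5$ it reads

$$P_{i+1}=(2x/\rho)P_i-P_{i-1}.$$

Its solutions are combinations of Chebyshev polynomials of the second kind at $x/\rho$. The one of degree $j$ is bounded by $(j+1)\exp(j\chi)$, where $\cosh\chi=1/\rho$, so that $\chi\lesssim1/\sqrt\kappa$. Since $\kappa/\beta\asymp\kappa^2/\xi$,

$$|P_i(x)|\lesssim(\kappa^2/\xi)(i+1)\exp(Ci/\sqrt\kappa).$$

The Cauchy–Schwarz inequality now gives $|W_k(t)|\lesssim\kappa^{5/2}(k+1)^{3/2}\exp(Ck/\sqrt\kappa)$. It remains to note that $(k+1)^{3/2}\lesssim\kappa^{3/4}\exp(k/\sqrt\kappa)$. ■

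We use the following standard inequality. If $0<a<1$ and $W$ is a polynomial of degree at most $k$, then

$$\log|W(0)|\le k\log\frac{1+\sqrt a}{1-\sqrt a}+\int_a^1\log|W(t)|\,d\omega(t),\qquad d\omega=\frac{\sqrt a\,dt}{\pi t\sqrt{(t-a)(1-t)}}. \tag{4.6}$$

The probability measure $\omega$ is the harmonic measure at $0$ for the complement of $[a,1]$ in the Riemann sphere. The inequality holds because $\log|W|$, minus $k$ times the Green function with pole at infinity, is subharmonic on that complement; see [13, Chapter 4].

**THEOREM 4.1.** *In Example 4.1, for $k\le n-1$,*

$$\|x_k-\alpha\|_A\ge c_*\,\frac{\eta\kappa}m\exp\Bigl(-\frac{Ck}{m\sqrt\kappa}\Bigr)\|x_0-\alpha\|_A,$$

*where $0<c_*\le1$ is an absolute constant.*

*Proof.* By monotonicity and $E_3\gtrsim\xi^2E_0$ we may assume $k\ge3$. Apply (4.6) to $W_k$ with $a=1/X\asymp1/(\kappa m^2)$. Let $T=1/(2\kappa)$, so that $T\ge2a$. Then

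$$w:=\omega([T,1])\le\frac{\sqrt{2a}}\pi\int_T^1\frac{dt}{t^{3/2}\sqrt{1-t}}\le\sqrt{a/T}\lesssim\frac1m.$$

In particular $w\le1/2$. Use Lemma 4.2 on $[a,T]$ and Lemma 4.3 on $[T,1]$. Since $W_k(0)=1$,

$$0\le\frac{Ck}{m\sqrt\kappa}+\frac{1-w}2\log\frac{CE_k}{E_3}+Cw\Bigl(\log\kappa+\frac k{\sqrt\kappa}\Bigr).$$

As $m\ge\log\kappa$, we have $w\log\kappa\lesssim1$. Hence $\log(E_3/E_k)\lesssim1+k/(m\sqrt\kappa)$, and the theorem follows from $E_3\gtrsim\xi^2E_0$. ■

We can now prove (1.4).

**THEOREM 4.2.** *For $\kappa\ge2$, $0\le\eta\le1$ and $0<\varepsilon\le1/\kappa$,*

$$N(\kappa,\eta,\varepsilon)\asymp\sqrt\kappa\log(1/\varepsilon)+\kappa\log\bigl(1+\eta\sqrt\kappa/\varepsilon\bigr).$$

*Proof.* The upper bound is Theorem 3.1. Write $N=N(\kappa,\eta,\varepsilon)$ and $\psi=\eta\sqrt\kappa/\varepsilon$.

The choice $\delta_k\equiv0$ is admissible. For each $k$ there is a system with spectrum in $[1/\kappa,1]$ on which $k$ exact cg steps reduce the $A$-norm of the error by exactly the factor $1/T_k((\kappa+1)/(\kappa-1))$, where $T_k$ is the Chebyshev polynomial [3]. Hence

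$$N\gtrsim\sqrt\kappa\log(1/\varepsilon). \tag{4.7}$$

It remains to prove $N\gtrsim\kappa\log(1+\psi)$. For $\kappa<\kappa_0$ this follows from (4.7), and for $\eta=0$ it is trivial.

We may also assume $\eta\le1/\kappa$. Indeed, $N$ is nondecreasing in $\eta$. For $\eta=1/\kappa$ we have $\psi\ge\varepsilon^{-1/2}$, while $\psi\le\varepsilon^{-3/2}$ for every $\eta\le1$. So replacing a larger $\eta$ by $1/\kappa$ reduces $\log(1+\psi)$ by at most a factor of $3$.

Apply Theorem 4.1 with $k=N$ and $n=N+4$. For every $m\in[\log\kappa,\sqrt\kappa]$ it gives

$$N\gtrsim m\sqrt\kappa\,\log\bigl(c_*\psi\sqrt\kappa/m\bigr).$$

If $c_*\psi\ge3$, take $m=\sqrt\kappa$. Then $N\gtrsim\kappa\log(c_*\psi)\gtrsim\kappa\log(1+\psi)$.

If $c_*\psi<3$, let $m=c_*\psi\sqrt\kappa/3$. When $m\ge\log\kappa$ we obtain $N\gtrsim m\sqrt\kappa\asymp\kappa\psi$. When $m<\log\kappa$ we have

$$\kappa\psi\lesssim\sqrt\kappa\log\kappa\le\sqrt\kappa\log(1/\varepsilon),$$

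and (4.7) again gives $N\gtrsim\kappa\psi$. Since $\psi\ge\log(1+\psi)$, the proof is complete. ■

**COROLLARY 4.2.** *Let $\kappa\ge2$, $0\le\eta\le1$ and $\log\kappa\le\log(1/\varepsilon)\le\sqrt\kappa$. Then $N(\kappa,\eta,\varepsilon)=O(\sqrt\kappa\log(1/\varepsilon))$ if and only if*

$$\eta=O\bigl(\varepsilon\log(1/\varepsilon)/\kappa\bigr).$$

*Proof.* By Theorem 4.2, the first condition means $\log(1+\psi)=O(\kappa^{-1/2}\log(1/\varepsilon))$. The right side is bounded, so this is equivalent to $\psi=O(\kappa^{-1/2}\log(1/\varepsilon))$. ■

## 5. FINAL COMMENTS

In the range of Corollary 4.2, the unrestarted iteration keeps its worst-case speed only if the coefficient has about as many correct digits as are wanted in the solution, plus $\log_{10}\kappa$ more. With the restarts of Theorem 3.2, a relative error of order $1/\kappa$ is enough at every accuracy. We have not proved that the bound of Theorem 3.2 is sharp.

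The results extend to the variants in [17, Sec. 2] which minimize the error in the $B$-norm, where $B=A^p$. The substitution $e_k\mapsto(BA^{-1})^{1/2}e_k$ turns such an iteration into (1.1)–(1.2) and the $B$-norm into the $A$-norm. Hence (1.4) also holds for the minimum-error and minimal-residual iterations, each in its own norm.

Corollary 3.1 has the form of Conjecture 5.1 in [17], with $\eta$ in place of the computer precision, the initial error in place of the solution, and a smaller constant in the exponent. It does not settle that conjecture, because we have perturbed only $\tilde u_k$. Rounding errors in $r_k$, $c_k$ and $x_k$ also disturb the orthogonality of consecutive residuals, on which Lemma 2.1 rests. Finding the counterpart of (1.4) when all these errors are present remains open.
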